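# Collective Decision-Making in Sparse Ideal Networks: The Cube-Root Limit of the Speed-Accuracy Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best speed-accuracy tradeoff available to an individual in a sparse network of coupled drift diffusion models with drift $\pm\beta$, where $\beta$ is fixed and known. The individual may apply any stopping rule to the evidence histories of all nodes within a fixed distance $r$. We consider undirected graphs with $n$ nodes, degrees at most a fixed $d\ge3$, and edge weights at most one. We prove a lower bound on the expected decision time that holds as the error rate $\alpha\to0$, uniformly in $n$. Locally tree-like regular expanders attain it, including its constant.

The bound has three consequences. No group size brings the decision time below $(1-o(1))\big(3\gamma\log(1/\alpha)/(2\beta^2)\big)^{1/3}$, where $\gamma=\gamma_{d,r}$ is explicit. Centralized performance can be matched to first order only if $n=o(\log^{2/3}(1/\alpha))$. The small-error delay behind a fusion center is at least $(1-o(1))\sqrt{\gamma n}$ as $n\to\infty$. By comparison, thresholding the current evidence requires time of order at least $\log^{1/2}(1/\alpha)$. Finally, memoryless nonlinear, directed or time-varying couplings of evidence differences, with the same Lipschitz constants, can beat the decision time bound by at most a factor $20^{1/3}$ asymptotically.

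## I. Introduction

A group that pools noisy evidence can decide faster than any of its members. If a fusion center sees $n$ independent evidence streams, the time needed to reach a given accuracy falls as $1/n$. Members of human and animal groups, however, usually interact with a few neighbors and respond to differences of opinion. It is natural to ask how much of the benefit of size survives these restrictions.

Srivastava and Leonard [1] studied this question for the coupled drift diffusion model (DDM) of [2], in which individual DDMs [3] are joined by a Laplacian flow. Each individual decides when its current evidence reaches a threshold. They showed that, on a fixed graph, the evidence at each node is asymptotically equivalent to the centralized evidence. They inferred that, for large thresholds, the error rate at a given decision time falls exponentially with group size.

In this paper, we ask how far that performance can be improved when the decision rule, the graph, the weights and the group size may all be chosen freely, subject to bounds on degrees and weights. We then free the coupling law as well.

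The closest results come from distributed detection. Braca *et al.* [4] proved asymptotic optimality of running consensus, and Sahu and Kar [5] bounded the stopping time of a consensus-based sequential test. Li and Wang [6] showed that such tests stay within an additive constant of the centralized test as the error rate vanishes. For fixed sample sizes, Huang and Wang [7] bounded the price of decentralization by a constant delay. These works analyze particular statistics on a given network.

Carpentiero *et al.* [8] recently proved a converse for all decentralized strategies with a fixed sample size in discrete time. For binary tasks, their delay is a weighted mean of graph distances, which is $O(\log n)$ on an expander. We find a different obstruction. It is specific to diffusive coupling, applies to all stopping rules, and forces a delay of order $\sqrt n$. Limitations caused by relative measurements are also known for network coherence [9], which concerns a different performance measure.

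We make four contributions. First, we give a change-of-measure bound that applies to every local stopping rule, under linear or nonlinear coupling. Second, for the Laplacian flow, we find the exact small-error delay of the best rule for every graph and every observed set. Third, and principally, we determine the optimal tradeoff over bounded-degree networks as $\alpha\to0$, uniformly in $n$ and with the sharp constant (Theorem 7). Fourth, we prove a bound of the same form for memoryless Lipschitz diffusive couplings (Theorem 10).

Section II sets up the models. Section III develops the lower bound, and Section IV the matching rule. Section V treats bounded-degree networks, Section VI treats nonlinear couplings, and Section VII concludes.

## II. Decision-Making Models and Local Rules

In this section, we describe the evidence dynamics, the admissible rules, and the curve that will govern the tradeoff.

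### A. Coupled drift diffusion model

Let $\mathcal G$ be a connected undirected graph on $n\ge2$ nodes, with weights $w_{ij}\ge0$ and Laplacian $L$. We write $L^+$ for the pseudoinverse, $\mathbf 1$ for the all-ones vector, $\mathbf 1_S$ for the indicator of a set $S$, and $\|\cdot\|$ for the Euclidean norm. Fix $\beta>0$. Under the two hypotheses $\mathbb P_\pm$, the evidence obeys

$$
dx(t)=\big(\pm\beta\mathbf 1+F(t,x(t))\big)dt+dW(t),\qquad x(0)=0, \tag{1}
$$

where $W$ is a standard $n$-dimensional Wiener process. The *coupled DDM* is the case $F(t,x)=-Lx$. As in [1], the dynamics continue after individuals have decided.

**Definition 1 (*Diffusive coupling*).** A measurable map $F$ is a diffusive coupling on $\mathcal G$ if $F(t,0)=0$ and, for all $t,x,z$ and $j$,

$$
|F_j(t,x+z)-F_j(t,x)|\le\sum_i w_{ij}|z_i-z_j|. \tag{2}
$$

An example is $F_j=\sum_i w_{ij}\phi_{ij}(t,x_i-x_j)$, where each $\phi_{ij}(t,\cdot)$ is 1-Lipschitz and vanishes at zero. No symmetry or sign condition is imposed. The class therefore contains saturation, scheduled link switching, one-way links, and Lipschitz forms of bounded confidence. Under (2), equation (1) has a unique strong solution.

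### B. Local decision rules

For a nonempty set $S$ of nodes, let $\mathcal F^S_t$ be generated by the paths of $x_j$, $j\in S$, up to time $t$, together with an independent random seed. An *$S$-rule* consists of an almost surely finite $\mathcal F^S$-stopping time $T$ and an $\mathcal F^S_T$-measurable decision $\delta\in\{+,-\}$. The rule may depend on $\mathcal G$, $F$ and $\beta$. Its error rate is at most $\alpha\in(0,1/2)$ if

$$
\mathbb P_+(\delta=-)\le\alpha\quad\text{and}\quad\mathbb P_-(\delta=+)\le\alpha .
$$

Let $\mathrm{ET}_S(\alpha)$ be the infimum of $\mathbb E_+T$ over these rules.

Our main case is $S=\mathcal B_r(k)$, the set of nodes within $r$ hops of node $k$. For $r=0$, the individual remembers its own evidence. For $r=1$, it remembers everything it has seen, including its private signal $x_k-\int F_k\,dt$.

A unit-diffusion DDM with drift $\pm\beta$ and thresholds $\pm\frac1{2\beta}\log\frac{1-\alpha}{\alpha}$ has error rate $\alpha$ and mean decision time $\frac{1-2\alpha}{2\beta^2}\log\frac{1-\alpha}{\alpha}$ [3]. A fusion center is $n$ times faster. We define its decision time, and the *delay* of $S$, by

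$$
\mathrm{ET}_{\rm cen}(\alpha)=\frac{1-2\alpha}{2n\beta^2}\log\frac{1-\alpha}{\alpha},\qquad
\Delta_S=\liminf_{\alpha\to0}\big(\mathrm{ET}_S(\alpha)-\mathrm{ET}_{\rm cen}(\alpha)\big).
$$

Throughout, $H=\log(1/\alpha)$.

### C. The tradeoff curve

For $\gamma>0$, put $D=\sqrt{\gamma n}$ and

$$
\Psi_\gamma(t)=n\big(t-D\tanh(t/D)\big)=\int_0^t n\tanh^2(s/D)\,ds .
$$

Define $\tau_\gamma=\tau_\gamma(n,\alpha)$ by

$$
\Psi_\gamma(\tau_\gamma)=\frac{H}{2\beta^2}. \tag{3}
$$

**Lemma 1 (*Properties of the tradeoff curve*).** The following statements hold:

1. $\Psi_\gamma$ is increasing and convex, and
$$
\max\Big\{n(t-D),\ \frac t6\min\{n,t^2/\gamma\}\Big\}\le\Psi_\gamma(t)\le\min\Big\{nt,\frac{t^3}{3\gamma}\Big\};
$$
2. $\tau_{c\gamma}\le c^{1/3}\tau_\gamma$ for $c\ge1$;
3. for $t>0$, the *profile* $y(s)=D\sinh(s/D)/\cosh(t/D)$ on $[0,t]$ satisfies $y(0)=0$, $0\le\dot y\le1$, $\dot y(t)=1$, $n\ddot y=y/\gamma$, and
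$$
\int_0^t\Big(n(1-\dot y)^2+\frac{y^2}{\gamma}\Big)ds=\int_0^t n(1-\dot y)\,ds=\Psi_\gamma(t). \tag{4}
$$

*Proof.* The first statement follows from the two expressions for $\Psi_\gamma$ and the bounds $\frac12\min\{1,u^2\}\le\tanh^2u\le\min\{1,u^2\}$.

For the second, let $c=a^3$. Concavity of $\tanh$ gives

$$
\Psi_{c\gamma}(at)=a\int_0^t n\tanh^2\Big(\frac{s}{\sqrt a\,D}\Big)ds\ge\Psi_\gamma(t).
$$

For the third, the pointwise properties are immediate. Integration by parts gives $\int y^2/\gamma=\int ny\ddot y=\int n\dot y(1-\dot y)$, which yields (4). ∎

## III. Lower Bounds through Masking

In this section, we bound the performance of every local rule. Suppose that the drift is negative and that we gradually raise the evidence at the unobserved nodes. The observer's record is unchanged, but the whole network now looks more like one with positive drift. We measure how far the resemblance can be pushed.

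Comparison with an auxiliary law is a classical device in sequential analysis [10]. Here the auxiliary law is switched on at a stopping time of the centralized statistic.

### A. Masks

**Definition 2 (*Mask*).** A mask of duration $t$ is a $C^1$ path $z:[0,t]\to\mathbb R^n$ with $z(0)=0$ and $z_j\equiv0$ for $j\in S$. Its cost is at most $K$ if there is a bounded function $c$ with $\int_0^tc(s)^2ds\le K$ such that, for all $s\le t$, $u\ge0$ and $x$,

$$
\Big\|\mathbf 1-\dot z(s)+\frac{F(u,x)-F(u,x-2\beta z(s))}{2\beta}\Big\|\le c(s).
$$

For the coupled DDM, the cost is $\int_0^t\|\mathbf 1-\dot z-Lz\|^2ds$. The zero mask always costs $nt$.

**Lemma 2 (*Masking bound*).** Consider (1) with a diffusive coupling. Suppose that $S$ has a mask of duration $t$ and cost at most $K>0$, and let $I=2\beta^2K$. The following statements hold:

1. if $H\ge I$, then $\mathrm{ET}_S(\alpha)\ge t\big(1-\alpha-e^{-(\sqrt H-\sqrt I)^2}\big)$;
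2. the delay satisfies
$$
\Delta_S\ge t-\frac Kn-\frac{7+5\sqrt I}{2n\beta^2}.
$$

*Proof.* We work on path space. Let $\kappa=2n\beta^2$ and

$$
\Lambda(u)=2\beta\,\mathbf 1^\top\Big(x(u)-\int_0^uF(s,x(s))\,ds\Big).
$$

Under $\mathbb P_+$, $\Lambda$ is a Brownian motion with drift $\kappa$ and variance rate $2\kappa$. Let $\sigma_a$ be its hitting time of level $a\ge0$. We claim that every $S$-rule with error rate at most $\alpha$ satisfies

$$
\mathbb P_+(T\le\sigma_a+t)\le\alpha+e^{-(\sqrt{H-a}-\sqrt I)^2},\qquad 0\le a\le H-I. \tag{5}
$$

Extend $z$ by zero before time $0$ and by $z(t)$ after time $t$. Let $\mathbb Q$ be the law, under $\mathbb P_-$, of

$$
\tilde x(u)=x(u)+2\beta z(u-\sigma_a),
$$

with $\tilde x=x$ if $\sigma_a=\infty$. Since $\tilde x_S=x_S$, we have $\mathbb Q(\delta=+)\le\alpha$.

The paths $x$ and $\tilde x$ agree up to $\sigma_a$, so they have the same value of $\sigma_a$. Hence, under $\mathbb Q$, the coordinate process has drift $\beta\mathbf 1+F-v$, where

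$$
v(u)=2\beta\big(\mathbf 1-\dot z(u-\sigma_a)\big)+F(u,x(u))-F\big(u,x(u)-2\beta z(u-\sigma_a)\big).
$$

This process is bounded and nonanticipating. By Girsanov's theorem and uniqueness for (1), the density of $\mathbb P_+$ with respect to $\mathbb Q$ up to time $u$ is

$$
\Gamma(u)=\exp\Big(\int_0^u v^\top dW+\frac12\int_0^u\|v\|^2ds\Big),
$$

where $W$ is the driving noise under $\mathbb P_+$.

Before $\sigma_a$ we have $v=2\beta\mathbf 1$, so $\log\Gamma(\sigma_a)=\Lambda(\sigma_a)=a$. Let $\rho=\sigma_a+t$, which is finite $\mathbb P_+$-almost surely. The cost bound gives $\frac12\int_{\sigma_a}^{\rho}\|v\|^2ds\le I$. Since a stochastic exponential has mean at most one,

$$
\mathbb E_+\Gamma(\rho)^p\le e^{pa+p(1+p)I},\qquad p>0 .
$$

The event $E=\{T\le\rho<\infty,\ \delta=+\}$ is determined by time $\rho$. Therefore $\mathbb E_+[\Gamma(\rho)^{-1};E]=\mathbb Q(E)\le\alpha$. Hölder's inequality now gives

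$$
\mathbb P_+(E)\le\big(\mathbb E_+\Gamma(\rho)^p\big)^{\frac1{1+p}}\alpha^{\frac p{1+p}}
\le\exp\Big(pI-\frac{p}{1+p}(H-a)\Big).
$$

If $H-a>I$, take $1+p=\sqrt{(H-a)/I}$ and add $\mathbb P_+(\delta=-)\le\alpha$ to obtain (5). If $H-a=I$, then (5) is trivial. The case $a=0$ proves the first statement.

For the second statement, let $a_0=\lfloor H-I\rfloor$. Pathwise,

$$
\sigma_{a_0}+t-T\le t\,1_{\{T\le t\}}+\sum_{a=1}^{a_0}(\sigma_a-\sigma_{a-1})1_{\{T\le\sigma_a+t\}} .
$$

Each increment $\sigma_a-\sigma_{a-1}$ has mean $1/\kappa$ and second moment $3/\kappa^2$. By (5) and the Cauchy–Schwarz inequality, the sum has expectation at most

$$
\frac{\sqrt3}{\kappa}\Big(a_0\sqrt\alpha+\sum_{i\ge0}e^{-(\sqrt{I+i}-\sqrt I)^2/2}\Big).
$$

The last series is at most

$$
1+\int_0^\infty2(\xi+\sqrt I)e^{-\xi^2/2}d\xi=3+\sqrt{2\pi I}.
$$

As $\alpha\to0$, both $a_0\sqrt\alpha$ and $\mathbb P_+(T\le t)$ vanish, uniformly over rules. Thus

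$$
\mathbb E_+T\ge t+\frac{H-I-1-\sqrt3\,(3+\sqrt{2\pi I})}{\kappa}-o(1).
$$

Since $I/\kappa=K/n$ and $H/\kappa-\mathrm{ET}_{\rm cen}(\alpha)\to0$, the second statement follows. ∎

### B. From masks to the tradeoff curve

**Proposition 3 (*Uniform lower bounds*).** Fix $\gamma>0$ and a class of triples $(\mathcal G,F,S)$. Suppose that for every $\epsilon>0$ there is an $n_0$ with the following property: every member with $n\ge n_0$ has, for each $t\ge n_0$, a mask of duration $t$ and cost at most $(1+\epsilon)\Psi_\gamma(t)$. Then, uniformly over the class,

$$
\mathrm{ET}_S(\alpha)\ge(1-o(1))\,\tau_\gamma(n,\alpha)\quad\text{as }\alpha\to0, \tag{6}
$$

$$
\Delta_S\ge(1-o(1))\sqrt{\gamma n}\quad\text{as }n\to\infty. \tag{7}
$$

*Proof.* Fix $\epsilon\in(0,1)$. For $n<n_0$, Lemma 1 shows that the zero mask costs at most $(1+\epsilon)\Psi_\gamma(t)$ once $t$ is large. Hence every member has such a mask for all $t$ beyond a common bound.

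By Lemma 1, $\tau_\gamma\to\infty$ as $\alpha\to0$, uniformly in $n$. Take $t=(1-\epsilon)\tau_\gamma$. Convexity and (3) allow us to use $I=(1-\epsilon^2)H$ in Lemma 2. This gives $\mathrm{ET}_S(\alpha)\ge(1-\epsilon-o(1))\tau_\gamma$, and (6) follows.

For (7), take $t=D/\sqrt\epsilon$ and $K=(1+\epsilon)\Psi_\gamma(t)$. Then $I=O(n^{3/2})$, and Lemma 2 gives

$$
\Delta_S\ge D\big(\tanh(\epsilon^{-1/2})-\sqrt\epsilon\big)-O(n^{-1/4}).
$$

Let $n\to\infty$ and then $\epsilon\to0$. ∎

## IV. The Filtered DDM: Free Response Paradigm

In this section, we construct a matching rule for the coupled DDM. The observer estimates the total evidence in the network and applies thresholds to the estimate.

### A. The filtered DDM and its delay

Let $U$ be the complement of $S$, and put

$$
A=L_{UU},\qquad B=L_{US},\qquad M=(A^2+BB^\top)^{1/2}.
$$

Connectivity makes $A$ and $M$ positive definite. Terms involving $U$ are zero if $U$ is empty. Let $\mathbb P_0$ be the law of the coupled DDM with zero drift, and define

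$$
Z(t)=\mathbb E_0[\mathbf 1^\top x(t)\mid\mathcal F^S_t],\qquad J(t)=\operatorname{Var}_0Z(t).
$$

The *filtered DDM* stops when $|Z|$ reaches $\frac1{2\beta}\log\frac{1-\alpha}{\alpha}$ and reports the sign of $Z$.

**Proposition 4 (*Exact delay*).** For the coupled DDM and any $S$, the following statements hold:

1. $J(t)=nt-\mathbf 1^\top\big(A+M\coth(Mt)\big)^{-1}\mathbf 1$;
2. the filtered DDM has error rate $\alpha$ and satisfies $\mathbb E_\pm J(T)=n\,\mathrm{ET}_{\rm cen}(\alpha)$;
3. the delay is a limit, is attained by the filtered DDM, and equals
$$
\Delta_S=\frac1n\mathbf 1^\top(A+M)^{-1}\mathbf 1 .
$$

*Proof.* We use the Kalman–Bucy theorem in the form that allows the observations to enter the drifts [11, Ch. 10]. Under $\mathbb P_0$, the conditional law of $x_U(t)$ is Gaussian. Its mean $\hat x$ and covariance $\Sigma$ start at zero and satisfy

$$
d\hat x=-(A\hat x+Bx_S)\,dt-\Sigma B\,dV,\qquad
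\dot\Sigma=\mathcal I-A\Sigma-\Sigma A-\Sigma BB^\top\Sigma .
$$

Here $\mathcal I$ is the identity, and $dV=dx_S+(B^\top\hat x+L_{SS}x_S)dt$ defines a standard $\mathcal F^S$-Wiener process.

The matrix $Q=A+M\coth(Mt)$ satisfies $\dot Q=M^2-(Q-A)^2$. Consequently, $Q^{-1}$ solves the Riccati equation and vanishes as $t\downarrow0$, so $\Sigma=Q^{-1}$. Under $\mathbb P_0$, the total $\mathbf 1^\top x=\mathbf 1^\top W$ has variance $nt$. The first statement follows.

Since $\mathbf 1^\top L=0$, the process $Z=\mathbf 1^\top x_S+\mathbf 1^\top\hat x$ satisfies $dZ=(\mathbf 1-B^\top\Sigma\mathbf 1)^\top dV$. It is therefore a continuous $\mathbb P_0$-martingale with deterministic quadratic variation $J$. Conditioning the density $\exp(\pm\beta\mathbf 1^\top x(t)-\beta^2nt/2)$ on $\mathcal F^S_t$ gives

$$
\frac{d\mathbb P_\pm}{d\mathbb P_0}\Big|_{\mathcal F^S_t}=\exp\big(\pm\beta Z(t)-\beta^2J(t)/2\big).
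$$

By Girsanov's theorem, $Z$ is, under $\mathbb P_\pm$, a unit-diffusion DDM with drift $\pm\beta$ run on the clock $J$. This proves the second statement.

For the third, consider any rule with error rate at most $\alpha$ and $\mathbb E_+T<\infty$. The relative entropy of $\mathbb P_+$ with respect to $\mathbb P_-$ on $\mathcal F^S_T$ is $\mathbb E_+[2\beta Z(T)]=2\beta^2\mathbb E_+J(T)$. By data processing, it is at least $(1-2\alpha)\log\frac{1-\alpha}\alpha$. Therefore

$$
\mathbb E_+T\ge\mathrm{ET}_{\rm cen}(\alpha)+\frac1n\mathbb E_+\big[\mathbf 1^\top\Sigma(T)\mathbf 1\big],
$$

with equality for the filtered DDM. The matrix $\Sigma(t)$ increases to $(A+M)^{-1}$. By (5) with the zero mask, $T\to\infty$ in probability as $\alpha\to0$, uniformly over rules. The third statement follows. ∎

### B. A bound at every error rate

**Proposition 5 (*Performance of the filtered DDM*).** For the coupled DDM, let $\nu\in\mathbb R^n$ be supported on $S$, with $\mathbf 1^\top\nu=1$ and $\|L^+\nu\|^2\le\gamma$. Then, for every $\alpha\in(0,1/2)$,

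$$
\mathrm{ET}_S(\alpha)\le\min\big\{\tau_\gamma(n,\alpha),\ \mathrm{ET}_{\rm cen}(\alpha)+\sqrt{\gamma n}\big\}.
$$

*Proof.* Fix $t$ and let $y$ be the profile of Lemma 1. Consider the observable statistic

$$
Y=\frac1\gamma\int_0^ty(s)\,\nu^\top x(s)\,ds .
$$

Let $\lambda_p$, $p\ge2$, be the nonzero eigenvalues of $L$, with orthonormal eigenvectors $u_p$. Under $\mathbb P_0$,

$$
\nu^\top x(s)=\frac1n\mathbf 1^\top W(s)+\sum_{p\ge2}(\nu^\top u_p)\int_0^se^{-\lambda_p(s-s')}u_p^\top dW(s'),
$$

and the terms are independent processes.

Since $y/\gamma=n\ddot y$ and $\dot y(t)=1$, the first term contributes $\int_0^t(1-\dot y)\mathbf 1^\top dW$ to $Y$. Convolution with $e^{-\lambda_ps}$ has $L^2$ operator norm at most $1/\lambda_p$. Hence the other terms contribute variance at most $\gamma^{-2}\|L^+\nu\|^2\int y^2\le\int y^2/\gamma$. By (4),

$$
\operatorname{Var}_0Y\le\Psi_\gamma(t),\qquad
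\operatorname{Cov}_0(Y,Z(t))=\operatorname{Cov}_0(Y,\mathbf 1^\top W(t))=\Psi_\gamma(t).
$$

The Cauchy–Schwarz inequality gives $J(t)\ge\Psi_\gamma(t)$. For the filtered DDM, Jensen's inequality then yields

$$
\Psi_\gamma(\mathbb E_+T)\le\mathbb E_+J(T)=n\,\mathrm{ET}_{\rm cen}(\alpha)\le\frac H{2\beta^2}.
$$

The two bounds follow from (3) and from $\Psi_\gamma(t)\ge n(t-D)$. ∎

## V. The Optimal Tradeoff in Bounded-Degree Networks

In this section, we match the bounds of the two preceding sections. Fix $d\ge3$ and $r\ge0$. A graph is *$d$-sparse* if every node has at most $d$ neighbors and every weight is at most one.

### A. The regular tree is extremal

Put $q=d-1$. The spheres of the infinite $d$-regular tree have sizes $N_0=1$ and $N_\ell=dq^{\ell-1}$ for $\ell\ge1$. Its Green function at distance $\ell$ from the root is

$$
g_\ell=\sum_{i>\ell}\frac1{N_i}=\frac{q^{1-\ell}}{d(d-2)} .
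$$

Define $\gamma_{d,r}=\sum_{\ell\ge r}N_\ell g_\ell^2$. Summing the series gives

$$
\gamma_{d,0}=\frac{(d-1)(d^2-2d+2)}{d^2(d-2)^3},\qquad
\gamma_{d,r}=\frac{(d-1)^{2-r}}{d(d-2)^3}\quad(r\ge1). \tag{8}
$$

The next lemma compares an arbitrary graph with the tree, in the spirit of the Alon–Boppana bound [12]. Short cycles and weak edges can make the Laplacian of a radial function large. We therefore obtain the test function from an obstacle problem.

**Lemma 6 (*Comparison with the tree*).** For every $\epsilon>0$ there is a constant $C=C(d,r,\epsilon)$ with the following property. For every $d$-sparse graph and every node $k$, some $f\in\mathbb R^n$ satisfies

$$
f=1\text{ on }\mathcal B_r(k),\qquad\|f\|\le C,\qquad\|Lf\|^2\le\frac{1+\epsilon}{\gamma_{d,r}} .
$$

*Proof.* Write $\gamma=\gamma_{d,r}$, $S=\mathcal B_r(k)$, and $|j|$ for the hop distance from $k$ to $j$. Choose $c>1$ with $c^2<1+\epsilon$, and let $h_\ell=cg_\ell/\gamma$. For $\theta\ge0$ and $i\ge r$, set

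$$
\psi_i=\frac1{N_{i+1}}\sum_{\ell=r}^iN_\ell(h_\ell-\theta).
$$

When $\theta=0$, exchanging the sums gives $\sum_{i\ge r}\psi_i=\sum_{\ell\ge r}N_\ell h_\ell g_\ell=c>1$. We can thus fix $R>r$, and then $\theta\in(0,h_R)$, such that

$$
\sum_{i=r}^R\psi_i>1,\qquad\frac{c^2}\gamma+\theta^2\sum_{\ell<r}N_\ell\le\frac{1+\epsilon}\gamma . \tag{9}
$$

These choices do not depend on the graph, and $\psi_r,\dots,\psi_R$ are positive.

Let $\bar h_j=h_{|j|}$ if $r\le|j|\le R$, and let $\bar h_j=0$ otherwise. Let $f$ be the unique minimizer of

$$
\tfrac12f^\top(L+\theta\mathcal I)f-\bar h^\top f
\quad\text{subject to } f=1\text{ on }S\text{ and }f\le1 .
$$

Replacing $f$ by its positive part does not increase the objective, so $0\le f\le1$.

Put $v=(L+\theta\mathcal I)f$. For $j\notin S$, the optimality conditions give $v_j\le\bar h_j$, with equality if $f_j<1$. If $f_j=1$, then $j$ is a maximum of $f$, so $v_j\ge\theta$. Hence $v\ge0$ everywhere. Also, $v_j=\theta$ when $|j|<r$.

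We claim that $v_j\le h_r$ when $|j|=r$. Call $w_{jj'}(f_j-f_{j'})$ the flow from $j$ to $j'$, so that $(Lf)_j$ is the net flow out of $j$. Suppose that the claim fails at a node $j_r$. Edges inside $S$ carry no flow, and at most $N_{r+1}/N_r$ edges lead from $j_r$ out of $S$. Some edge $j_r\to j_{r+1}$ therefore carries flow at least $N_r(h_r-\theta)/N_{r+1}=\psi_r$.

Suppose that we have built a path $j_r,\dots,j_i$, with $r<i\le R$, whose last edge carries flow at least $\psi_{i-1}>0$. Then $f_{j_i}<1$, so $r<|j_i|\le i$. Since $h_\ell$ decreases in $\ell$,

$$
(Lf)_{j_i}=\bar h_{j_i}-\theta f_{j_i}\ge h_i-\theta .
$$

The remaining edges at $j_i$, of which there are at most $q$, carry a total outward flow of at least $\psi_{i-1}+h_i-\theta=q\psi_i$. One of them carries at least $\psi_i$, and we extend the path along it.

Because weights are at most one, $f$ drops along each edge of this path by at least the flow on that edge. By (9), the total drop exceeds one. This contradicts $0\le f\le1$ and proves the claim.

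There are at most $N_\ell$ nodes at distance $\ell$ from $k$. Hence

$$
\|v\|^2\le\sum_{\ell\ge r}N_\ell h_\ell^2+\theta^2\sum_{\ell<r}N_\ell\le\frac{1+\epsilon}\gamma .
$$

Since $L$ is positive semidefinite, $\|Lf\|\le\|v\|$ and $\|f\|\le\|v\|/\theta$. ∎

### B. The optimal tradeoff

A *tree-like expander sequence* is a sequence of $d$-regular unit-weight graphs $\mathcal G_n$, with marked nodes $k_n$ and sizes $n\to\infty$, that has two properties:

- the smallest nonzero Laplacian eigenvalue is bounded away from zero;
- for each $R$, the ball $\mathcal B_R(k_n)$ induces a tree for all large $n$.

Such sequences exist along all large $n$ with $nd$ even. Indeed, a uniformly random $d$-regular graph has spectral gap at least $d-2\sqrt{d-1}-o(1)$ with probability tending to one [13], and its expected number of cycles of each fixed length is bounded [14].

**Theorem 7 (*Optimal speed-accuracy tradeoff*).** Fix $\beta>0$, $d\ge3$ and $r\ge0$, and let $\gamma=\gamma_{d,r}$. For the coupled DDM with $S=\mathcal B_r(k)$, the following statements hold:

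1. as $\alpha\to0$, uniformly over all $n$, all $d$-sparse graphs and all nodes $k$,
$$
\mathrm{ET}_S(\alpha)\ge(1-o(1))\,\tau_\gamma(n,\alpha);
$$
2. as $n\to\infty$, uniformly over all $d$-sparse graphs and all nodes $k$,
$$
\Delta_S\ge(1-o(1))\sqrt{\gamma n};
$$
3. on every tree-like expander sequence, $\mathrm{ET}_S(\alpha)/\tau_\gamma(n,\alpha)\to1$ as $\alpha\to0$, uniformly in $n$, and $\Delta_S/\sqrt{\gamma n}\to1$ as $n\to\infty$.

*Proof.* We begin with the lower bounds. Take $f$ from Lemma 6 and $y$ from Lemma 1. The path $z=y(\mathbf 1-f)$ is a mask, and

$$
\mathbf 1-\dot z-Lz=(1-\dot y)\mathbf 1+yLf+\dot yf .
$$

The first two terms on the right are orthogonal. By (4) and the triangle inequality in $L^2$, the cost is at most

$$
\Big(\sqrt{(1+\epsilon)\Psi_\gamma(t)}+C\sqrt t\Big)^2 .
$$

By Lemma 1, $t/\Psi_\gamma(t)\to0$ as $\min\{n,t\}\to\infty$. Since $\epsilon$ is arbitrary, Proposition 3 applies and proves the first two statements.

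For the third statement, let $L_{\mathbb T}$ be the Laplacian of the infinite tree with root $o$, and let $g(j)=g_{|j|}$. Then $L_{\mathbb T}g=e_o$, the unit vector at the root. Define

$$
\nu=L_{\mathbb T}\big(g\,1_{\{|j|\ge r\}}\big)=e_o-L_{\mathbb T}\big(g\,1_{\{|j|<r\}}\big).
$$

The second expression shows that $\nu$ is supported within distance $r$ of the root and sums to one. The spectrum of $L_{\mathbb T}$ is $[d-2\sqrt q,\,d+2\sqrt q]$ [15], so the first expression gives $\|L_{\mathbb T}^{-1}\nu\|^2=\gamma$.

For large $n$, copy $\nu$ onto $\mathcal B_r(k_n)$, and let $L_n$ be the Laplacian of $\mathcal G_n$. For each polynomial $P$, the tree-like property gives $\nu^\top P(L_n)\nu=\nu^\top P(L_{\mathbb T})\nu$ for all large $n$.

By the uniform spectral gap, there is a continuous function $\chi$ on $[0,2d]$ that vanishes at zero and equals $\lambda^{-2}$ on the nonzero spectra of all these operators. Approximating $\chi$ uniformly by polynomials gives

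$$
\|L_n^+\nu\|^2=\nu^\top\chi(L_n)\nu\longrightarrow\nu^\top\chi(L_{\mathbb T})\nu=\gamma .
$$

Fix $\epsilon>0$. For all but finitely many $n$, Proposition 5 and Lemma 1 give

$$
\mathrm{ET}_S(\alpha)\le(1+\epsilon)^{1/3}\tau_\gamma\ \text{ for every }\alpha,\qquad
\Delta_S\le\sqrt{(1+\epsilon)\gamma n}.
$$

For each remaining $n$, Proposition 4 gives $\mathrm{ET}_S\le\mathrm{ET}_{\rm cen}+O(1)\le(1+o(1))\tau_\gamma$. Together with the lower bounds, this proves the third statement. ∎

**Corollary 8 (*Cube-root limit and useful group size*).** In the setting of Theorem 7, let $\alpha\to0$, and let the network vary with $\alpha$ in any way. The following statements hold:

1. the decision time satisfies
$$
\mathrm{ET}_S(\alpha)\ge(1-o(1))\Big(\frac{3\gamma_{d,r}\log(1/\alpha)}{2\beta^2}\Big)^{1/3},
$$
with asymptotic equality on a tree-like expander sequence if $n/H^{2/3}\to\infty$;
2. if $\mathrm{ET}_S(\alpha)/\mathrm{ET}_{\rm cen}(\alpha)\to1$, then $n=o(H^{2/3})$, and on a tree-like expander sequence this condition is also sufficient.

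*Proof.* The inequality follows from Theorem 7 and $\Psi_\gamma(t)\le t^3/(3\gamma)$. With $\xi=\tau_\gamma/\sqrt{\gamma n}$, equation (3) becomes

$$
\xi-\tanh\xi=\frac{H}{2\beta^2\sqrt\gamma\,n^{3/2}} .
$$

If the right side tends to zero, then $\xi-\tanh\xi\sim\xi^3/3$, which gives the case of equality.

Moreover, $\mathrm{ET}_{\rm cen}/\tau_\gamma\sim1-\xi^{-1}\tanh\xi$. This tends to one exactly when $\xi\to\infty$, that is, when $n=o(H^{2/3})$. ∎

**Remark 1 (*Effect of group size*).** The exponential gain with $n$ noted in [1] is derived by taking large thresholds on a fixed network. Corollary 8 shows that no local rule sustains the centralized rate once $n$ is of order $H^{2/3}$. For example, $\gamma_{3,1}=2/3$. In a 3-sparse network of any size, an individual who remembers everything it has seen needs mean time at least $(1-o(1))(H/\beta^2)^{1/3}$. □

### C. Comparison with the threshold rule

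The rule of [1] stops when $|x_k(t)|$ reaches a constant $\eta$. We show that it cannot attain the cube root.

**Proposition 9 (*Square-root bound for thresholds*).** There are $c,\alpha_0>0$, depending only on $d$ and $\beta$, with the following property. For the coupled DDM on any $d$-sparse graph, a threshold rule with error rate at most $\alpha\le\alpha_0$ has $\mathbb E_+T\ge c\sqrt H$.

*Proof.* Under $\mathbb P_+$, $x_k(t)$ is Gaussian with mean $\beta t$ and variance at most $t$. Also, $(Lx(t))_k$ is centered with variance at most $L_{kk}/2\le d$. Both facts follow by diagonalizing $L$. With $C_0=\beta+2+\sqrt d$, equation (1) and Doob's inequality give

$$
\mathbb E_+\sup_{s\le t}|x_k(s)|\le C_0t,\qquad t\ge1 .
$$

If $\eta<2C_0$, then $\mathbb E_+T\le\int_0^\infty\mathbb P_+(x_k(t)<2C_0)\,dt$ is bounded in terms of $d$ and $\beta$. Corollary 8 excludes this for small $\alpha$.

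Hence $\eta\ge2C_0$. Markov's inequality gives $\mathbb P_+(T>\eta/(2C_0))\ge1/2$. In particular, $\mathbb E_+T\ge\eta/(4C_0)$ and $\mathbb P_+(T>1)\ge1/2$.

On the event $\{T>1\}$, the shifted path $x(s)-2\eta se_k$ makes an error by time one. The shift adds the drift $-2\eta(e_k+sLe_k)$, whose norm on $[0,1]$ is at most $2\eta(1+2d)$. Girsanov's theorem and the Cauchy–Schwarz inequality give

$$
\tfrac12\le\sqrt\alpha\,\exp\big(2\eta^2(1+2d)^2\big).
$$

Thus $4(1+2d)^2\eta^2\ge H-\log4$, and the result follows. ∎

On tree-like expanders with $n/H^{2/3}\to\infty$, the filtered DDM is therefore faster than every threshold rule by a factor of order at least $H^{1/6}$. This holds even for $r=0$, where both rules observe the same process.

## VI. Extension to Nonlinear Couplings

Other communication models are proposed in [1] as a direction for further study. In this section, we show that no diffusive coupling escapes the tradeoff curve. The likelihood ratio of the observed paths need no longer be Gaussian, but Lemma 2 does not require this.

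**Theorem 10 (*Tradeoff for diffusive couplings*).** Fix $\beta,b>0$ and $m\ge1$. Consider all weighted graphs, all diffusive couplings on them, and all sets $S$ with $|S|\le m$ and $\|L\mathbf 1_S\|\le b$. The following statements hold:

1. the bounds (6) and (7) hold uniformly over this class, with $\gamma=b^{-2}$;
2. both bounds are asymptotically attained by one node of the coupled DDM on the complete graph with weights $b/n$.

*Proof.* Let $y$ be the profile for $\gamma=b^{-2}$, and take the mask $z=y(\mathbf 1-\mathbf 1_S)$. Put

$$
\zeta=\frac{F(u,x)-F(u,x-2\beta z)}{2\beta}.
$$

By (2), $|\zeta_j|\le y\,|(L\mathbf 1_S)_j|$. Hence $\|\zeta\|\le by$ and

$$
|\mathbf 1^\top\zeta|\le y\|L\mathbf 1_S\|_1=2y\,\mathbf 1_S^\top L\mathbf 1_S\le2\sqrt m\,by .
$$

Since $2\sqrt n\,by(1-\dot y)\le n(1-\dot y)^2+b^2y^2$, we obtain

$$
\|(1-\dot y)\mathbf 1+\zeta\|^2\le\big(1+2\sqrt{m/n}\big)\big(n(1-\dot y)^2+b^2y^2\big).
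$$

The vector in Definition 2 is $(1-\dot y)\mathbf 1+\zeta+\dot y\mathbf 1_S$. By (4), the cost is at most

$$
\Big(\sqrt{(1+2\sqrt{m/n})\,\Psi_\gamma(t)}+\sqrt{mt}\Big)^2 .
$$

This is $(1+o(1))\Psi_\gamma(t)$ as $\min\{n,t\}\to\infty$, so Proposition 3 gives the first statement.

On the complete graph with weights $b/n$, we have $L=b(\mathcal I-\mathbf 1\mathbf 1^\top/n)$. Thus $\|Le_k\|\le b$ and $\|L^+e_k\|^2\le b^{-2}$. Proposition 5 with $\nu=e_k$ gives the second statement. ∎

**Corollary 11 (*Limited gain from changing the coupling*).** Fix $\beta>0$, $d\ge3$ and $r\ge0$, and let $\gamma=\gamma_{d,r}$. Uniformly over all diffusive couplings on $d$-sparse graphs, with $S=\mathcal B_r(k)$,

$$
\mathrm{ET}_S(\alpha)\ge\big(20^{-1/3}-o(1)\big)\tau_\gamma(n,\alpha)\quad\text{as }\alpha\to0,
$$

$$
\Delta_S\ge(1-o(1))\sqrt{\gamma n/20}\quad\text{as }n\to\infty .
$$

*Proof.* The size of $S$ is at most $\sum_{\ell\le r}N_\ell$. For $r=0$, we have $\|L\mathbf 1_S\|^2\le d^2+d$.

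For $r\ge1$, at most $N_r$ nodes of $S$ have edges leaving $S$, and each has at most $q$ of them. The entries of $L\mathbf 1_S$ inside $S$ therefore contribute at most $N_rq^2$ to its squared norm. The entries outside $S$ contribute at most $dN_rq$. By (8),

$$
\gamma\|L\mathbf 1_S\|^2\le
\begin{cases}
\dfrac{(d+1)(d-1)}{(d-2)^2}\Big(1+\dfrac2{d(d-2)}\Big), & r=0,\\[3mm]
\dfrac{(d-1)^2(2d-1)}{(d-2)^3}, & r\ge1 .
\end{cases}
$$

Both expressions decrease in $d$ and are at most $20$ at $d=3$. Apply Theorem 10 with $b^2=20/\gamma$, followed by the second statement of Lemma 1. ∎

## VII. Conclusions and Future Directions

We determined the small-error speed-accuracy tradeoff of the best local rule in the best coupled DDM with bounded degrees and weights, uniformly in the group size. The optimal decision time follows the centralized law while $n$ is small compared with $\log^{2/3}(1/\alpha)$. For larger groups, it levels off at an explicit multiple of $\log^{1/3}(1/\alpha)$. Reaching this limit requires more than a threshold on the current evidence. Memoryless Lipschitz couplings of evidence differences can change it by at most a constant factor.

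Several questions remain open. First, Theorem 10 is sharp in its own class, but we do not know whether a nonlinear coupling on a $d$-sparse graph can improve the constant $\gamma_{d,r}$. Second, our bounds do not cover discontinuous couplings, couplings with internal states, or couplings that use absolute evidence levels. Third, we assumed a known drift magnitude and identical individuals, and the corresponding curve for leader-follower networks remains to be found.
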